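# Discrete Newton's method with a moving base point for quasilinear finite element equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the discrete Newton method with local variations, the base point may move while a sparse Jacobian is estimated by groups of columns. We show that such moves can improve the estimate by an unbounded factor. We consider scalar second-order quasilinear Dirichlet problems, discretized by linear finite elements on quasi-uniform meshes of width $\delta$. For every prescribed pattern of accepted and rejected moves, the worst-case Jacobian error in the $H^1\to H^{-1}$ norm is determined up to a constant factor. Suppose that the nonlinearity has a Lipschitz derivative, evaluations are exact and the difference step is $h$. Then the error is of order $h/\delta^2$ for the usual forward differences. It is of order $h/\delta$ if all moves have the same sign and all are accepted, at the same cost in evaluations. Mesh-independent convergence rates at regular solutions follow, and evaluation errors are also analyzed.

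**Key words:** Nonlinear systems, discrete Newton's method, local variations, sparse Jacobians, mesh independence.

## 1 Introduction

Consider a system

$$F(u)=0,\qquad F:\mathbb R^n\to\mathbb R^n,$$

whose Jacobian $J(u)$ is sparse and must be estimated from values of $F$. The method of Curtis, Powell and Reid (CPR) [5] divides the columns into $q$ groups and spends one evaluation on each group, always starting from the same base point. Diniz-Ehrhardt, Gomes-Ruggiero, Lopes and Martínez [7] let the base point move to a trial point whenever this reduces the residual. Their analysis shows that the Jacobian error remains $O(h)$, where $h$ is the difference step.

In this paper we ask whether the moves can make the Jacobian *better*, and which moves do so. We answer the question for linear finite element discretizations of scalar quasilinear Dirichlet problems on quasi-uniform meshes of width $\delta$.

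To each pattern of moves we attach a number $\theta\in[0,1]$. Suppose that the derivative of the nonlinearity has Lipschitz constant $L$, and that the nonlinearity is evaluated with error at most $\varepsilon$. We prove that the worst-case Jacobian error, in the $H^1\to H^{-1}$ norm, lies between two constant multiples of

$$\frac{Lh}{\delta}\Big(1+\frac{\theta}{\delta}\Big)+\frac{\varepsilon}{h}. \tag{1}$$

For forward differences from a fixed base point, $\theta$ is bounded away from zero. In dimension at least two, the same holds for any mixture of forward, backward and central differences. If all moves have the same sign and are accepted, whether or not they reduce the residual, then $\theta=0$. We call this scheme the *staircase*. With exact evaluations, it raises the largest safe step from order $\delta^2$ to order $\delta$.

Differences along a staircase are old. They are one of the classical divided differences [12, Chapter 7], Itoh and Abe [10] used their telescoping to conserve energy, and Li [11] combined them with column groups to satisfy a secant equation. The value of treating constants exactly in elliptic matrices is familiar from modified incomplete factorizations [8].

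Our contribution is the two-sided estimate (1) and its consequences, for which we know of no precedent. The usual error model $h+\varepsilon/h$ (see [6] and, recently, [3]) does not distinguish the schemes. The mesh-independence principle of [1] concerns exact Jacobians, and work on sparse recovery [2, 4] is mainly concerned with the number of evaluations.

Section 2 describes the problem and the schemes. Section 3 contains the upper bound and the convergence results. Section 4 gives matching lower bounds and examples of failure. Section 5 discusses the choice of the step, and Section 6 draws conclusions.

Throughout, $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $|T|$ is the volume of a set $T$.

## 2 Model problem and difference schemes

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded polyhedral domain with a conforming simplicial mesh. Assume that each element has diameter at most $\delta$ and contains a ball of radius $\delta/\gamma$. The letters $c,C,C_1,C_2$ denote positive constants that depend only on $\Omega$ and $\gamma$.

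Let $\varphi_1,\dots,\varphi_n$ be the hat functions of the interior nodes. We identify $v\in\mathbb R^n$ with $\sum_l v_l\varphi_l$. If $l$ is a vertex of an element $T$, then on $T$

$$|v_l-v(x)|\le\delta|\nabla v|,\qquad 1/\delta\le|\nabla\varphi_l|\le C/\delta. \tag{2}$$

Write $Dv=(v,\nabla v)$. For functions $v$, residuals $f$ and matrices $E$ we use the norms

$$\|v\|=\|Dv\|_{L^2},\quad \|v\|_\infty=\|Dv\|_{L^\infty},\quad \|f\|_*=\max_{\|w\|=1}\langle f,w\rangle,\quad \|E\|=\max_{\|v\|=1}\|Ev\|_*.$$

An element is *interior* if all its vertices are interior nodes. We assume that $\delta\le1$ is below a threshold depending on $\Omega$. The threshold is chosen so that the interpolant $\hat v$ of a fixed nonnegative smooth bump vanishes outside the interior elements and satisfies

$$\int_\Omega\hat v^2\ge c\|\hat v\|^2>0. \tag{3}$$

The system is defined by

$$\langle F(u),w\rangle=\int_\Omega\Phi(x,Du)\cdot Dw\,dx. \tag{4}$$

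For $\Phi=(b,a)$, this discretizes $-\operatorname{div}a(x,u,\nabla u)+b(x,u,\nabla u)=0$ with zero boundary values. The function $\Phi(x,z)$ is measurable in $x$ and differentiable in $z=(t,p)\in\mathbb R\times\mathbb R^d$, and $\Phi(\cdot,0)$ and $\Phi'(\cdot,0)$ are bounded. We say that $\Phi$ *has modulus* $\omega$ if

$$|\Phi'(x,z)-\Phi'(x,\bar z)|\le\omega(|z-\bar z|)\quad\text{for all }x,z,\bar z.$$

Here $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$. The Lipschitz case is $\omega(r)=Lr$. By (4),

$$\|J(u)-J(\bar u)\|\le\omega(\|u-\bar u\|_\infty). \tag{5}$$

To model evaluation errors, we assume that the computed map $\tilde F$ is given by (4) with $\Phi+N$ in place of $\Phi$. Here $N(x,z)$ is an arbitrary Borel function with $|N|\le\varepsilon$.

Two interior nodes, possibly equal, are *neighbors* if they belong to a common element. Partition the interior nodes into $q$ groups so that distinct nodes of a group have no common neighbor. Let $g_1,\dots,g_q$ be the $0$–$1$ vectors of the groups, that is, the CPR directions.

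A *scheme* is a list of offsets $\xi_1,\dots,\xi_q\in\{0,\pm\frac12,\pm1\}^n$. Given $u$ and $h>0$, it produces a matrix $B$. If $l$ is in group $j$ and $i$ is a neighbor of $l$, then

$$B_{il}=[\tilde F(u+h\xi_j+hg_j)-\tilde F(u+h\xi_j)]_i/h.$$

The other entries are zero. Write $\xi^l=\xi_j$ for $l$ in group $j$. Since $\tilde F_i$ depends only on the neighbors of $i$, column $l$ of $B$ equals

$$[\tilde F(u+h\xi^l+h\varphi_l)-\tilde F(u+h\xi^l)]/h. \tag{6}$$

A scheme has a *fixed base* if each $\xi_j$ is $0$, $-g_j$ or $-g_j/2$. These choices give forward, backward and central differences. The staircase has $\xi_j=g_1+\dots+g_{j-1}$ and is computed as follows.

**Algorithm 1. (Staircase)**

`Step 1:` Set $y_0=u$. For $j=1,\dots,q$, perform Steps 2 and 3.

`Step 2:` Set $y_j=y_{j-1}+hg_j$ and evaluate $\tilde F(y_j)$.

`Step 3:` For each $l$ in group $j$ and each neighbor $i$ of $l$, set $B_{il}=[\tilde F(y_j)-\tilde F(y_{j-1})]_i/h$.

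Like forward differences, Algorithm 1 needs $q$ evaluations besides $\tilde F(u)$.

The accuracy of a scheme depends on a small graph attached to each interior element $T$. For each vertex $l$ of $T$, draw an arc in $\mathbb R^d$ from $\nabla\xi^l|_T$ to $\nabla(\xi^l+\varphi_l)|_T$. These $d+1$ arcs and their endpoints form a directed multigraph $G_T$.

**Lemma 1.** *Either $G_T$ is a directed cycle of length $d+1$, or its underlying undirected graph is a forest.*

**Proof.** An undirected cycle gives a relation $\sum_l\sigma_l\nabla\varphi_l=0$ on $T$, with $\sigma_l\in\{0,\pm1\}$ not all zero. Then $\sum_l\sigma_l\varphi_l$ is constant on $T$, so all the $\sigma_l$ are equal. □

We call $T$ *closed* in the first case and *open* in the second. Let $\Omega_o$ be the union of the open elements, and define

$$\theta=\max_{\|v\|=1}\|v\|_{L^2(\Omega_o)}.$$

A scheme is *closed* if it has no open elements, so that $\theta=0$.

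**Remarks.**

1. The staircase is closed. Taken in the order of the groups, the arcs of $G_T$ form a path that starts at $0$ and ends at $\nabla\sum_l\varphi_l=\nabla1=0$.

2. Let $d\ge2$. The vectors $\nabla\varphi_l|_T$ are pairwise nonparallel. Hence the $3(d+1)$ forward, backward and central arcs together form a forest $H_T$, consisting of a star at $0$ and $d+1$ isolated arcs. So every interior element is open for every fixed-base scheme, and $\theta\ge c$ by (3). For $d=1$, the same conclusion holds for forward differences.

3. The procedure of [7] tries a move $\pm hg_j$ from the current base point and accepts or rejects it. Every outcome is a scheme. Let the vertices of $T$ lie in groups $j_0<\dots<j_d$. The moves, restricted to $T$, form a tree, and $T$ is closed exactly when this tree is a path along which all coordinates increase. This requires that:
   - moves $j_1,\dots,j_d$ have a common sign;
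   - moves $j_1,\dots,j_{d-1}$ are accepted;
   - move $j_0$ is accepted with the common sign, or rejected with the opposite one.

## 3 Error bound and convergence

**Theorem 1.** *Assume that $\Phi$ has modulus $\omega$ and $|N|\le\varepsilon$. For every scheme, every $u$ and every $h>0$,*

$$\|B-J(u)\|\le C_1\Big[\omega(h/\delta)\Big(1+\frac\theta\delta\Big)+\frac\varepsilon h\Big]. \tag{7}$$

**Proof.** Write $\bar\omega=\omega(h/\delta)$, and suppose first that $N=0$. Fix an element $T$ and a point $x$ inside it. Define

$$R(\zeta)=\Phi(x,Du+\zeta)-\Phi(x,Du)-\Phi'(x,Du)\zeta.$$

For each interior node $l$ of $T$, put

$$\zeta_l^-=hD\xi^l(x),\qquad \zeta_l^+=hD(\xi^l+\varphi_l)(x),\qquad e_l(x)=\frac{R(\zeta_l^+)-R(\zeta_l^-)}h.$$

By (4) and (6),

$$\langle(B-J(u))v,w\rangle=\sum_T\int_T\Big(\sum_{l\in T}v_le_l\Big)\cdot Dw\,dx. \tag{8}$$

By (2), the points $\zeta_l^\pm$ lie in a ball of radius $Ch/\delta$ about the origin. Concavity gives $\omega(Ch/\delta)\le C\bar\omega$ for $C\ge1$. Therefore, on this ball,

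$$|R(\zeta)-R(\bar\zeta)|\le C\bar\omega|\zeta-\bar\zeta|. \tag{9}$$

In particular,

$$|e_l|\le C\bar\omega/\delta. \tag{10}$$

Suppose that $T$ is closed, and write $\zeta_l^\pm=(t_l^\pm,p_l^\pm)$. Since $G_T$ is a directed cycle,

$$\sum_{l\in T}\big[R(0,p_l^+)-R(0,p_l^-)\big]=0.$$

Moreover, $|t_l^\pm|\le2h$. So, by (9), $R(\zeta_l^\pm)$ differs from $R(0,p_l^\pm)$ by at most $C\bar\omega h$. Hence

$$\Big|\sum_{l\in T}e_l\Big|\le C\bar\omega\quad\text{on closed elements.} \tag{11}$$

On an interior element we write

$$\sum_lv_le_l=\sum_l(v_l-v(x))e_l+v(x)\sum_le_l.$$

By (2) and (10), the first term is at most $C\bar\omega|\nabla v|$. We bound the second by (11) if $T$ is closed and by (10) if it is open.

If $T$ is not interior, then $v$ vanishes at one of its vertices. So $|v_l|\le\delta|\nabla v|$, and (10) gives $|\sum_lv_le_l|\le C\bar\omega|\nabla v|$.

In all cases,

$$\Big|\sum_{l\in T}v_le_l\Big|\le C\bar\omega\Big(|Dv|+\frac{|v|}{\delta}\mathbf 1_{\Omega_o}\Big).$$

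Inserting this in (8) and using the Cauchy–Schwarz inequality proves (7) for $N=0$.

A nonzero $N$ changes each $e_l$ by at most $2\varepsilon/h$. Since $|v_l|\le2|Dv|$ on $T$, this adds at most $C(\varepsilon/h)\|v\|\|w\|$ to (8). □

**Remarks.**

1. The constant $C_1$ does not depend on the number of groups or on their order.

2. Algorithm 1 sees only the assembled residual, yet the cancellation (11) takes place in each element separately.

3. The trial points can still be used to reduce the residual. Since $\|y_j-u\|_\infty\le Ch/\delta$, (5) shows that (7) also holds with $J(y_j)$ in place of $J(u)$, with a larger constant. Thus the best of $y_0,\dots,y_q$ may serve as the new iterate in the model algorithm of [7]. The selection is simply made after the staircase is complete.

Now consider the iteration

$$B_ks_k=-F(u_k),\qquad u_{k+1}=u_k+\alpha s_k. \tag{12}$$

Given Theorem 1, its convergence follows from standard arguments (compare [6, 9]).

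**Theorem 2.** *Assume that $\Phi$ has modulus $\omega$, that $\varepsilon=0$, and that each $B_k$ is computed at $u_k$ by a closed scheme with step $h$. Put $\kappa=C_1\omega(h/\delta)$, and let $\mu>0$.*

*(i) Suppose that $F(u_*)=0$, that $\|J(u_*)v\|_*\ge\mu\|v\|$ for all $v$, and that $\kappa\le\mu/8$. If $\alpha=1$ and $u_0$ is close enough to $u_*$, then (12) is well defined, converges to $u_*$ and satisfies*

$$\|u_{k+1}-u_*\|\le\frac2\mu\big[\kappa+\omega(\|u_k-u_*\|_\infty)\big]\|u_k-u_*\|.$$

*(ii) Suppose that, for all $u$ and $v$, $J(u)$ is symmetric and $\mu\|v\|^2\le\langle J(u)v,v\rangle\le\Lambda\|v\|^2$. Let $u_*$ be the solution. If $\kappa\le\mu/2$ and $\alpha=\mu/(2\Lambda)$, then (12) is well defined for every $u_0$, and*

$$\|u_k-u_*\|^2\le\frac\Lambda\mu\Big(1-\frac{\mu^3}{9\Lambda^3}\Big)^k\|u_0-u_*\|^2.$$

**Proof.** (i) Choose a $\|\cdot\|$-ball about $u_*$ on which $\omega(\|u-u_*\|_\infty)\le\mu/8$, and let $u_k$ belong to it. Let $\bar J$ be the mean of $J$ on the segment from $u_*$ to $u_k$. By (5) and (7), both $\|B_k-J(u_*)\|$ and $\|B_k-\bar J\|$ are at most

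$$\kappa+\omega(\|u_k-u_*\|_\infty)\le\mu/4.$$

So $\|B_kv\|_*\ge\frac\mu2\|v\|$ for all $v$. The estimate follows from

$$B_k(u_{k+1}-u_*)=(B_k-\bar J)(u_k-u_*). \tag{13}$$

The error is at least halved, so the iterates stay in the ball.

(ii) By symmetry, $F$ is the gradient of a strongly convex function $P$. By (7), $\langle B_kv,v\rangle\ge\frac\mu2\|v\|^2$ and $\|B_k\|\le\frac32\Lambda$. Therefore

$$P(u_k)-P(u_{k+1})\ge\Big(\frac{\alpha\mu}2-\frac{\alpha^2\Lambda}2\Big)\|s_k\|^2=\frac{\mu^2}{8\Lambda}\|s_k\|^2,$$

while

$$P(u_k)-P(u_*)\le\frac{\|F(u_k)\|_*^2}{2\mu}\le\frac{9\Lambda^2}{8\mu}\|s_k\|^2.$$

So each iteration multiplies $P(u_k)-P(u_*)$ by at most $1-\mu^3/(9\Lambda^3)$. This quantity lies between $\frac\mu2\|u_k-u_*\|^2$ and $\frac\Lambda2\|u_k-u_*\|^2$, which gives the result. □

**Remark.** For fixed $\omega$, $\mu$ and $\Lambda$, a sufficiently small fixed ratio $h/\delta$ gives mesh-independent rates. The neighborhood in (i) may depend on the mesh.

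## 4 Lower bounds

On a forest, the difference quotients along the arcs can be prescribed independently of each other. This is the content of the next lemma.

Call $p$ a *lattice gradient* of $T$ if it is the gradient of an affine function with values in $\frac12\mathbb Z$ at the vertices of $T$. Distinct lattice gradients are at least $1/(2\delta)$ apart. Put $r=h/(4\delta)$. Fix a smooth function $\chi$ on $\mathbb R^d$, supported in the open unit ball and equal to $1$ for $|p|\le\frac12$. Let $K$ be the matrix defined by $\langle Kv,w\rangle=\int_\Omega Dv\cdot Dw$.

**Lemma 2.** *Suppose that some interior elements are each given a forest of at most $3(d+1)$ arcs, whose vertices are lattice gradients. Suppose that each arc carries a label in $\mathbb R^{1+d}$ of norm at most $\beta$. Then there is a $\Phi$ with the following properties.*

*(i) $|\Phi'-I|\le C\beta\delta$, and $\Phi$ has modulus $\omega_0(\rho)=C\beta\delta\min\{1,\rho\delta/h\}$. In particular, it has modulus $\omega$ if $\beta\le c\,\omega(h/\delta)/\delta$.*

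*(ii) $F(u)=Ku$ for $\|u\|_\infty<r/2$.*

*(iii) Let $N=0$ and $\|u\|_\infty<r/2$. Consider a scheme whose graphs $G_T$ on the chosen elements are contained in the given forests. If $b_{T,l}$ is the label of the arc of vertex $l$, then*

$$\langle(B-K)v,w\rangle=\sum_{T\text{ chosen}}\int_T\sum_{l\in T}v_l\,b_{T,l}\cdot Dw\,dx. \tag{14}$$

**Proof.** Fix a chosen element $T$. Root each tree of its forest, taking $0$ as the root of the tree that contains it, if there is one. Assign a vector $Y_\pi$ to each vertex $\pi$, so that $Y$ vanishes at the roots and increases along each arc by $h$ times its label. Then $|Y_\pi|\le3(d+1)\beta h$. For $x\in T$, set

$$\Psi(x,p)=\sum_\pi Y_\pi\,\chi\big((p-h\pi)/r\big).$$

Set $\Psi=0$ on the other elements, and let $\Phi(x,z)=z+\Psi(x,p)$.

Distinct points among the $h\pi$ and the origin are at least $2r$ apart. So $\Psi=Y_\pi$ within distance $r/2$ of $h\pi$, and $\Psi=0$ within distance $r/2$ of the origin. This gives (ii) and, by (6), also (iii).

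The bounds $|\Psi'|\le C\beta\delta$ and $|\Psi''|\le C\beta\delta/r$ give the modulus $\omega_0$. Finally, $\omega(\rho)\ge\omega(h/\delta)\min\{1,\rho\delta/h\}$ because $\omega$ is concave and nondecreasing. This completes (i). □

**Theorem 3.** *Fix the mesh, $h$, $\omega$ and $\varepsilon$. Take worst cases over all $\Phi$ with modulus $\omega$ and all $N$ with $|N|\le\varepsilon$.*

*(i) Consider any rule that estimates $J(0)$ from the values $\tilde F(h\xi)$, $\xi\in(\frac12\mathbb Z\cap[-2,2])^n$, using any number of them. Its worst-case error is at least $c\,[\omega(h/\delta)+\varepsilon/h]$.*

*(ii) For every scheme, the worst case of $\|B-J(0)\|$ at $u=0$ is at least*

$$c\Big[\omega(h/\delta)\Big(1+\frac\theta\delta\Big)+\frac\varepsilon h\Big].$$

**Proof.** (i) If two problems give the same data, any rule errs on one of them by at least half the distance between their Jacobians. We exhibit two such pairs.

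First take $N=0$ and compare

$$\Phi_0(z)=z,\qquad \Phi_1(z)=z+a\big(0,\;p\,\chi(p/r)\big),\qquad a=c\,\omega(h/\delta).$$

The first two derivatives of $p\,\chi(p/r)$ are bounded by $C$ and $C/r$. So $\Phi_1$ has modulus $\omega$ for small $c$, as in Lemma 2. Every sampled gradient is zero or has norm at least $2r$, so the data agree. The Jacobians differ by the form $a\int\nabla v\cdot\nabla w$, whose norm is at least $ca$ by Poincaré's inequality.

Next take $\Phi_2(z)=z+(\varepsilon t/(2h),0)$, evaluated exactly. Compare it with $\Phi_0$, evaluated with the error $N=(\varepsilon t/(2h),0)$ for $|t|\le2h$ and $N=0$ otherwise. The data agree again. The Jacobians differ by the form $\frac\varepsilon{2h}\int vw$, whose norm is at least $c\varepsilon/h$ by (3).

(ii) By (i), it remains to obtain the term containing $\theta$, and we may assume $\theta>0$. Choose $v$ with $\|v\|=1$ and $\|v\|_{L^2(\Omega_o)}=\theta$. Let $S$ be the set of vertices of open elements, and put

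$$w=\delta\sum_{l\in S}\sigma_lv_l\varphi_l,\qquad\sigma_l=\pm1.$$

For every choice of signs,

$$\|w\|^2\le C\delta^d\sum_{l\in S}v_l^2\le C\theta^2.$$

Choose the signs independently and uniformly. Let $l$ be a vertex of an open element $T$. By Jensen's inequality, applied with $\sigma_l$ fixed, the expectation of $|\nabla w|$ on $T$ is at least $\delta|v_l||\nabla\varphi_l|\ge|v_l|$. Hence some choice of signs gives

$$\sum_{T\text{ open}}\int_T|\nabla w|\sum_{l\in T}|v_l|\,dx\ \ge\sum_{T\text{ open}}|T|\max_{l\in T}v_l^2\ \ge\ \theta^2.$$

Apply Lemma 2 to the graphs $G_T$ of the open elements, with $\beta=c\,\omega(h/\delta)/\delta$ and

$$b_{T,l}=\beta\operatorname{sign}(v_l)\big(0,\nabla w/|\nabla w|\big).$$

Take $b_{T,l}=0$ where $\nabla w=0$. Since $J(0)=K$, (14) gives $\langle(B-J(0))v,w\rangle\ge\beta\theta^2$. Therefore $\|B-J(0)\|\ge c\beta\theta$. □

Theorems 1 and 3 prove (1). They also show that the staircase is within a constant factor of the best use of all the values in Theorem 3(i).

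A large Jacobian error need not, by itself, spoil the iteration. The next theorem shows that here it can.

**Theorem 4.** *Let $d\ge2$ and $\varepsilon=0$. There is a constant $C_2$ such that the following holds whenever $\min\{1,\omega(h/\delta)\}\ge C_2\delta$. There exists a $\Phi$ with modulus $\omega$, with $|\Phi'-I|\le\frac18$ and with unique solution $u_*=0$, for which:*

*(i) with any closed scheme of step $h$ and $\alpha=1$, each iteration (12) at least halves the error, from every starting point;*

*(ii) there are points $u\ne0$ arbitrarily close to $0$ at which every fixed-base scheme of step $h$ gives a nonsingular $B$ and*

$$-B^{-1}F(u)=\tau u\quad\text{with }\tau>1.$$

**Proof.** Let $\bar v_T$ denote the mean of $v$ on $T$. Define the symmetric positive semidefinite matrix $W$ by

$$\langle Wv,w\rangle=(d+1)\sum_{T\text{ interior}}|T|\,\bar v_T\bar w_T.$$

Since $\hat v\ge0$, its mean on each element is at least $1/(d+1)$ times its maximum there. So $\langle W\hat v,\hat v\rangle\ge\int\hat v^2/(d+1)$. By (3), the largest eigenvalue $\nu$ of $K^{-1}W$ is at least $c$.

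Choose $\beta\in(1/\nu,2/\nu)$ such that $K-\beta W$ is nonsingular. Then $\beta\le C$. Apply Lemma 2 to the forests $H_T$ of Section 2, on all interior elements, with the label $(-\beta,0)$ on every arc.

If $C_2$ is large enough, then $\Phi$ has modulus $\omega$, and

$$|\Phi'-I|\le\tfrac18,\qquad C_1\omega_0(h/\delta)\le\tfrac18.$$

In particular $F$ is strongly monotone, so $0$ is its only zero.

(i) We have $\|J(u)-K\|\le\frac18$ everywhere. For a closed scheme, Theorem 1 with modulus $\omega_0$ gives $\|B_k-J(u_k)\|\le\frac18$. Thus $\|B_kv\|_*\ge\frac34\|v\|$ and $\|B_k-\bar J\|\le\frac38$. The claim follows from (13).

(ii) For $\|u\|_\infty<r/2$ we have $F(u)=Ku$, and (14) gives $B=K-\beta W$ for every fixed-base scheme. If $Wu=\nu Ku$, then $Bu=(1-\beta\nu)F(u)$. So the claim holds with $\tau=1/(\beta\nu-1)>1$. □

**Remark.** In (ii), for small $u$ and $0<\alpha\le1$, the new residual is $(1+\alpha\tau)F(u)$. No steplength reduces it, in any norm. Moreover, $F(\pm hg_j)\ne0$, so near the solution a residual test rejects every local variation of size $h$. The procedure of [7] then has a fixed base, and (ii) applies to it for as long as the step remains $h$.

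The functions $\Phi$ constructed above depend on the mesh and on $h$, and they may jump across elements. For forward differences, the failure also occurs for a fixed smooth equation.

**Counterexample.** Consider $-u''+\lambda(u')^2=0$ on $(0,1)$, with a uniform mesh of width $\delta=1/(n+1)$ and exact evaluations. At the solution $u_*=0$, forward differences give

$$J=\frac1\delta\operatorname{tridiag}(-1,2,-1),\qquad B=J+\frac{\lambda h}{2\delta}\operatorname{tridiag}(1,2,1).$$

When $B$ is nonsingular, the derivative of the undamped iteration at $0$ is $I-B^{-1}J$. The discrete sine vectors diagonalize it, and its eigenvalues are

$$\frac{\nu_m}{1+\nu_m},\qquad \nu_m=\frac{\lambda h}2\cot^2\frac{m\pi\delta}2,\qquad m=1,\dots,n.$$

Observe that $\nu_1\approx2\lambda h/(\pi^2\delta^2)$.

For the staircase, the derivative $u'$ on each element moves between $0$ and one of the values $\pm h/\delta$. Hence

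$$\langle(B-J)v,w\rangle=\frac{\lambda h}\delta\int_0^1\sigma v'w\,dx,\qquad|\sigma|=1.$$

Put $a=|\lambda|h/(\pi\delta)$. By Poincaré's inequality, the spectral radius of $I-B^{-1}J$ is at most $a/(1-a)$ when $a<1$. Table 1 evaluates these formulas.

| Scheme | $\lambda=1$ | $\lambda=-1$ |
|---|---|---|
| Forward differences | $0.953$ | greater than $4$ |
| Staircase | below $3.2\times10^{-4}$ | below $3.2\times10^{-4}$ |

Table 1: Spectral radius at the solution in exact arithmetic, for $h=10^{-8}$ and $\delta=10^{-5}$.

**Remarks.**

1. The instability extends to $-\Delta u-|\nabla u|^2=0$ in any dimension, provided that the stiffness matrix $A$ has a nonnegative inverse. Forward differences at $0$ give $B=A-E$, where
$$E_{il}=h\int|\nabla\varphi_l|^2\varphi_i\ge\frac h{\delta^2}\int\varphi_l\varphi_i.$$
By (3), the Perron root $\nu$ of $A^{-1}E$ is at least $ch/\delta^2$. If $\nu>1$, then either $B$ is singular or $I-B^{-1}A$ has the eigenvalue $\nu/(\nu-1)>1$.

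2. The defect need not show in the row sums of $B$. For $-(u'+\lambda(u')^2)'=0$ on a uniform mesh, forward differences at $0$ give $B-J=\lambda h\delta^{-2}\operatorname{tridiag}(1,0,-1)$. This is a spurious convection term of size $h/\delta^2$, although all its rows except the first and last sum to zero.

3. The two-dimensional tests in [7] are free of this effect. The Bratu nonlinearity contains no derivative, and the centered convection term is affine in each unknown separately.

## 5 The choice of the difference step

Let $\omega(r)=Lr$ with $L>0$, and let $\varepsilon>0$. Minimizing (1) over $h$ gives Table 2. The first row covers forward differences for $d\ge1$ and all fixed-base schemes for $d\ge2$.

| Scheme | Worst-case error | Best step | Least worst-case error |
|---|---|---|---|
| Fixed base | $Lh/\delta^2+\varepsilon/h$ | $\delta\sqrt{\varepsilon/L}$ | $\sqrt{L\varepsilon}/\delta$ |
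| Staircase | $Lh/\delta+\varepsilon/h$ | $\sqrt{\delta\varepsilon/L}$ | $\sqrt{L\varepsilon/\delta}$ |

Table 2: Orders of magnitude, exact up to constant factors.

Thus a prescribed accuracy can be guaranteed down to mesh widths of order $\sqrt{L\varepsilon}$ with a fixed base, and of order $L\varepsilon$ with the staircase.

In floating-point arithmetic, forming a gradient from nodal values suggests taking $\varepsilon$ of order $\varepsilon_{mach}/\delta$. This is a modeling assumption, not a rounding analysis of any particular code. Under it, and with $L$ of order one, the customary step $\sqrt{\varepsilon_{mach}}$ has the optimal order for the staircase, and it is adequate down to $\delta\approx\varepsilon_{mach}^{1/2}$. With a fixed base, the same step is adequate only down to $\delta\approx\varepsilon_{mach}^{1/4}$, and the best step only down to $\delta\approx\varepsilon_{mach}^{1/3}$.

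## 6 Conclusions

Local variations were introduced to reduce the residual, but they also determine the quality of the discrete Jacobian. For the finite element systems studied here, accepting all of them with a common sign removes a factor $1/\delta$ from the worst-case truncation error and needs no extra evaluation. Accepting only those that reduce the residual loses this benefit near an isolated solution when the step is held fixed, because they are then all rejected.

The lower bounds are worst-case statements for a given modulus of continuity of $\Phi'$ and for trial points on the half-integer lattice. They do not exclude better results for central differences under additional smoothness, or for methods that use other directions. Systems of differential equations and operators of higher order are not treated here.
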